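# Nonconvex quadratic games with a fixed number of separable ball constraints capture every level of the real polynomial hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonconvex quadratic problem with a fixed number of quadratic constraints can be solved in polynomial time, in any dimension. We determine what remains of this fact in games. We consider a fixed number $k$ of players with quadratic costs, each restricted to a product of a fixed number of Euclidean balls of arbitrary dimension.

Suppose the players move in sequence, with ties broken optimistically. Let $h=\max\{k-2,0\}$ if the last player has one ball, and $h=k-1$ otherwise. Deciding whether the leader can reach a given cost is in P if $h=0$, and is complete for the class $\Sigma_h\mathbb{R}$ of the real polynomial hierarchy if $h\ge 1$. Hardness holds for zero-sum games. In particular, the min-max-min of one quadratic function over three balls is $\exists\mathbb{R}$-complete. For normalized zero-sum games with $h\ge1$, the gap version with inverse-polynomial accuracy is $\Sigma_h^p$-complete, whereas every fixed accuracy is attainable in polynomial time.

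Suppose instead that $k\ge2$ players move simultaneously. If each has one ball, we decide the existence of a pure Nash equilibrium and compute a mixed one in polynomial time, without monotonicity. If some player has two or more balls, the first task is $\exists\mathbb{R}$-complete and the second is PPAD-hard.

## 1 Introduction

Two mechanisms make a nonconvex quadratic problem (QP) tractable in high dimension. The first is strong duality, or the $\mathcal S$-property, which always holds for a single ball constraint [15]. The second is algebraic. Barvinok [3] and Grigoriev and Pasechnik [11] showed that systems with a fixed number of quadratic functions can be solved in polynomial time. Bienstock [6] developed this approach for the two-trust-region problem, which may have a duality gap.

Zazo [19] studied strong duality for QPs with separable constraints and analyzed a nonconvex min-max game. Potential games with one quadratic constraint per player appear in [20]. The thesis [19] ends by asking for a theory of non-monotone quadratic games and min-max problems, and suggests that the $\mathcal S$-property might matter less there than in optimization. We ask how far the two mechanisms reach in such games.

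The classical hardness results do not answer this question, because they let the number of constraints grow. This is the case for Jeroslow's theorem that multilevel linear programs climb the polynomial hierarchy [12]. It is also the case for recent results on polynomial bilevel programs [8] and on quadratic min-max problems over boxes [5]. On the positive side, Anagnostides, Panageas and Yan [1] solve non-monotone affine variational inequalities over one Euclidean ball in polynomial time. Their result concerns first-order solutions under a single shared constraint.

We classify the games in which each player is restricted to a fixed number of balls and optimizes globally. With $h$ as in the abstract, the results for sequential play are as follows.

| Task | $h=0$ | $h\ge1$ |
|---|---|---|
| Exact decision, zero-sum or optimistic general-sum (Theorem 3) | P | $\Sigma_h\mathbb R$-complete |
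| Zero-sum value, accuracy in the input (Theorem 4) | P | $\Sigma_h^p$-complete |
| Zero-sum value, fixed accuracy after normalization (Theorem 5) | P | P |

Thus having few constraints removes one quantifier, and strong duality for the last player removes a second one. No further quantifier can be removed from the exact problem unless the real hierarchy collapses. For simultaneous play, Theorem 6 places the boundary between one and two constraints per player. The $\mathcal S$-property is therefore dispensable for optimization with few constraints, but decisive for games.

The exact lower bounds come from a representation theorem (Theorem 2). On any prescribed ball, the pointwise minimum of an arbitrary list of quadratic functions equals the min-max of a single quadratic function over two balls. The real hierarchy is developed in [14, 17]. Few problems outside logic are known to be complete for its higher levels, as discussed in [14].

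Section 2 formulates the games. Section 3 proves the representation theorem. Sections 4 and 5 treat sequential and simultaneous play. Longer proofs of lemmas are collected in Appendix A.

## 2 Problem formulation

We write $B$ for the closed Euclidean unit ball, whose dimension will be clear from the context. A *quadratic* is a polynomial of degree at most two. Input data are rational and written in binary.

A *type* is a fixed tuple $\mathbf N=(N_1,\dots,N_k)$ of positive integers. Player $j$ chooses $x_j\in X_j$, where $X_j$ is a product of $N_j$ unit balls, and minimizes a quadratic $f_j(x_1,\dots,x_k)$. The dimensions of the balls and the costs form the input. We define

$$
h=h(\mathbf N)=\begin{cases}\max\{k-2,0\}&\text{if } N_k=1,\\ k-1&\text{if } N_k\ge2.\end{cases}
$$

### 2.1 Sequential and simultaneous games

In the sequential game the players move in the order $1,\dots,k$. Let $\mathcal R_{k+1}=X_1\times\dots\times X_k$, and for $j=k,\dots,2$ let

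$$
\mathcal R_j=\{x\in\mathcal R_{j+1}: f_j(x)\le f_j(x')\text{ for all }x'\in\mathcal R_{j+1}\text{ with }x'_i=x_i\text{ for }i<j\}. \tag{1}
$$

Problem $\mathrm{SEQ}(\mathbf N)$ asks whether some $x\in\mathcal R_2$ has $f_1(x)\le0$. This is the usual optimistic multilevel problem.

The game is *zero-sum* if $f_j=(-1)^{j-1}f$. The question is then whether

$$
\operatorname{val}(f)=\min_{x_1\in X_1}\ \max_{x_2\in X_2}\ \min_{x_3\in X_3}\cdots f(x)\le 0 .
$$

We call $f=x^TA_0x+b_0^Tx+c_0$ *normalized* if $\|A_0\|\le1$ in operator norm and $\|b_0\|\le1$. Given a normalized $f$ and $\varepsilon>0$, the promise problem $\mathrm{GAP}(\mathbf N)$ asks to distinguish $\operatorname{val}(f)\le-\varepsilon$ from $\operatorname{val}(f)\ge\varepsilon$.

In the simultaneous game, a pure Nash equilibrium (NE) is a point at which each $x_j$ minimizes $f_j(\cdot,x_{-j})$ globally over $X_j$. A mixed $\varepsilon$-NE consists of independent distributions such that no player can lower its expected cost by more than $\varepsilon$.

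The class $\Sigma_h\mathbb R$ consists of the problems reducible in polynomial time to deciding a sentence over the reals with $h$ alternating quantifier blocks, the first existential. The complements form $\Pi_h\mathbb R$, and $\Sigma_1\mathbb R=\exists\mathbb R$. The Boolean counterparts are $\Sigma_h^p$ and $\Pi_h^p$.

### 2.2 Systems with few quadratic functions

**Definition 1.** A *short system* is a fixed number of equations and strict or weak inequalities between polynomials in a fixed number of quadratics. The number of unknowns is arbitrary. The outer polynomials may have any degree and are written densely.

After adding one slack variable per inequality and summing squares, a short system becomes one equation $p(Q(y))=0$, where $Q$ is a quadratic map with a fixed number of components. The sampling theorem of [11] then gives the following.

**Theorem 1** (Grigoriev and Pasechnik [11]). *Solvability of a short system with real coefficients can be decided with polynomially many arithmetic operations and sign tests. For rational coefficients the algorithm runs in polynomial time. If the system is solvable, it returns a solution whose coordinates are given as rational functions of one real algebraic number.*

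Strong duality enters through the next lemma.

**Lemma 1.** *If $N_j=1$, the condition that $x_j$ is a best response to $x_{-j}$ is expressed by a short system in $x$ and two auxiliary scalars.*

*Proof.* Up to terms independent of $x_j$, write $f_j=x_j^TA_jx_j+2x_j^T\ell_j(x_{-j})$ with $A_j$ symmetric and $\ell_j$ affine. Let $\theta_j=\max\{0,-\lambda_{\min}(A_j)\}$. By [15], $x_j$ is a global minimizer if and only if some $\lambda_j\ge\theta_j$ satisfies

$$
(A_j+\lambda_jI)x_j+\ell_j=0,\qquad \|x_j\|^2\le1,\qquad \lambda_j(1-\|x_j\|^2)=0. \tag{2}
$$

The vector equation is equivalent to

$$
\|A_jx_j+\ell_j\|^2+2\lambda_j\,x_j^T(A_jx_j+\ell_j)+\lambda_j^2\|x_j\|^2=0,
$$

which involves only $\lambda_j$ and three quadratics. The number $\theta_j$ is the largest root of $\theta\det(A_j+\theta I)=0$. It is specified by this equation and a rational lower bound, both computable in polynomial time. ∎

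## 3 Analysis of the value function of two ball constraints

The road map is the following. We first store a list of quadratics in the values of a rational function of one scalar $r$. We then arrange for $r$ to act as a Lagrange multiplier that the minimizing player is free to choose.

For an integer $m\ge1$ we use the notation

$$
r_i=1+\frac im,\qquad s_i=\frac54-\frac{3}{4r_i},\qquad \Lambda=\operatorname{diag}[r_1,\dots,r_m],\qquad \varphi_l(r)=\frac{lr}{l+r}.
$$

The numbers $s_1,\dots,s_m$ increase and lie in $(1/2,7/8]$. Hence $1-s_i^2\ge15/64$.

**Lemma 2.** *Given quadratics $p_1,\dots,p_m$ and a rational $R>0$, one can compute in polynomial time quadratics $q_0,\dots,q_{2m}$ such that*

$$
W(x,r)=q_0(x)+\sum_{l=1}^{2m}\varphi_l(r)\,q_l(x)
$$

*has the following properties:*

1. *$W(x,r_i)=p_i(x)$ and $\partial_rW(x,r_i)=0$ for every $i$.*
2. *$W(x,r)\ge\min_ip_i(x)$ whenever $r>0$ and $\|x\|\le R$.*

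*Proof.* See Appendix A. ∎

For scalars $s,t$ and vectors $u,v$ of equal dimension, define the quadratic

$$
g(s,u,t,v)=\tfrac23(5-4s-4t+5st)-2u^Tv .
$$

It comes from a Lorentz boost. Maps that preserve the Lorentz cone are used for a different purpose, namely to strengthen relaxations, in [9].

**Lemma 3.** *For $s\in[-1,1]$ let $\rho=3/(5-4s)\in[1/3,3]$ and $\hat t=(4-5s)/(5-4s)$. Then $\hat t^2+\rho^2(1-s^2)=1$, and*

$$
g=\rho\,(1-s^2-\|u\|^2)+\frac{1-t^2-\|v\|^2}{\rho}+\frac{(t-\hat t)^2+\|v-\rho u\|^2}{\rho}. \tag{3}
$$

*Moreover, $\rho=r_i$ when $s=s_i$.*

*Proof.* The first identity is $(5-4s)^2-(4-5s)^2=9(1-s^2)$. With it, the right side of (3) expands to $2(1-t\hat t)/\rho-2u^Tv$, which equals $g$. The last claim follows by substitution. ∎

**Theorem 2.** *Given quadratics $p_1,\dots,p_m$ and a rational $R>0$, one can compute in polynomial time quadratics $F$ and $G$ such that, for all $\|x\|\le R$,*

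$$
\min_{y\in B}\ \min_{z\in B}F(x,y,z)\;=\;\min_{y\in B}\ \max_{z\in B}G(x,y,z)\;=\;\min_{1\le i\le m}p_i(x).
$$

*If the first coordinate of $y$ is fixed at $s_i$, the minimum of $F$ is $p_i(x)$.*

*Proof.* Take $q_l$ from Lemma 2. For $l\ge1$ write $q_l=\bar x^TQ_l\bar x$, where $\bar x=(1,x)$ and $Q_l$ is symmetric. Set

$$
\alpha_l=\tfrac\delta2(Q_l+I)\bar x,\qquad \beta_l=\tfrac\delta2(Q_l-I)\bar x ,
$$

so that $\|\alpha_l\|^2-\|\beta_l\|^2=\delta^2q_l$. Choose a rational $\delta>0$ of polynomial bit size such that $\sum_l\|\alpha_l\|^2\le1/5$ for $\|x\|\le R$.

With new variables $a=(a_l)_{l=1}^{2m}$ and $b=(b_l)_{l=1}^{2m}$, define

$$
C_0=\delta^2q_0+\sum_l l\|a_l-\alpha_l\|^2,\quad
C_1=\sum_l\Big(\frac{\|b_l\|^2}{l}-2b_l^T\beta_l\Big),\quad
C_2=\sum_l l\|b_l-\beta_l\|^2 .
$$

Fix $x$ with $\|x\|\le R$ and let $\Psi(r)=\sum_l\varphi_l(r)\|\beta_l\|^2$. For $r>0$, completing squares gives

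$$
\begin{aligned}
\min_a\,(C_0+r\|a\|^2)&=\delta^2W(x,r)+\Psi(r),\\
\min_b\,(C_1+\|b\|^2/r)&=-\Psi(r),\\
\min_b\,(C_2+r\|b\|^2)&=\Psi(r).
\end{aligned} \tag{4}
$$

The first two minima are attained at $a_l(r)=l\alpha_l/(l+r)$ and $b_l(r)=\varphi_l(r)\beta_l$. Note that $\|a(r)\|^2\le1/5$. Since $\varphi_l'(r)=l^2/(l+r)^2$, we have

$$
\|a(r)\|^2-\|b(r)\|^2/r^2=\delta^2\,\partial_rW(x,r).
$$

Therefore $\|b(r_i)\|=r_i\|a(r_i)\|$ for every $i$.

*Construction of $F$.* Let $y=(s,u,a)$ and $z=(t,v,b)$ with $s,u,t,v$ scalars, and put

$$
F=\delta^{-2}(g+C_0+C_1).
$$

For $y,z\in B$, identity (3) gives $g\ge\rho\|a\|^2+\|b\|^2/\rho$. By (4), $F\ge W(x,\rho)$. This lower bound is at least $\min_ip_i(x)$, and it equals $p_i(x)$ when $s=s_i$.

To attain it, choose

$$
s=s_i,\quad a=a(r_i),\quad b=b(r_i),\quad u=\sqrt{1-s_i^2-\|a\|^2},\quad t=\hat t,\quad v=r_iu .
$$

The square root is real because $15/64>1/5$. We have $\|y\|=1$ and $\|z\|^2=\hat t^2+r_i^2(1-s_i^2)=1$. By (3), $g=r_i\|a\|^2+\|b\|^2/r_i$, so $F=W(x,r_i)=p_i(x)$.

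*Construction of $G$.* Let $y=(u,a)$ and $z=(v,b)$ with $u,v\in\mathbb R^m$, and put

$$
G=\delta^{-2}\big(2(v-u)^T\Lambda u+C_0-C_2\big).
$$

The first term is the one that defines Auslender's gap function for a variational inequality [2]. The function $G$ is concave in $z$, so Lagrangian duality for the constraint $\|z\|^2\le1$ is exact. The multiplier $r$ may be restricted to positive values without changing the infimum. By (4), for $y\in B$,

$$
\begin{aligned}
\delta^2\max_{z\in B}G&=\inf_{r>0}\Big[r+\frac{\|\Lambda u\|^2}{r}-2u^T\Lambda u+C_0-\Psi(r)\Big]\\
&=\inf_{r>0}\Big[\frac{\|\Lambda u-ru\|^2}{r}+r(1-\|y\|^2)+\big(C_0+r\|a\|^2-\Psi(r)\big)\Big].
\end{aligned}
$$

The first two terms in the last bracket are nonnegative, and the third is at least $\delta^2W(x,r)$. Hence $\max_zG\ge\min_ip_i(x)$. For $a=a(r_i)$, $u=\sqrt{1-\|a\|^2}\,e_i$ and $r=r_i$, the bracket equals $\delta^2p_i(x)$. This proves the opposite inequality. ∎

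The coefficients of $F$ and $G$ have polynomial bit size, but they may be exponentially large. For results on approximation we use a simpler device with small coefficients. Let $u,v\in\mathbb R^m$ and consider two *selectors*, each consisting of a penalty $H$ and a linear output $w\in\mathbb R^m$:

- **(S1)** On $(s,u)\in B$, $(t,v)\in B$, let $H=g+\|v-\Lambda u\|^2$ and $w_i=u_i/\sqrt{1-s_i^2}$.
- **(S2)** On $u\in B$, let $H=\max_{v\in B}2(v-u)^T\Lambda u$ and $w=u$.

**Lemma 4.** *For both selectors, $H\ge0$, and each unit vector $e_i$ is the value of $w$ at some zero of $H$. Moreover, $\|w\|_1\le1+\kappa\sqrt H$ with $\kappa=100m^2$.*

*Proof.* See Appendix A. ∎

Consequently, if $M>0$ and $d\in\mathbb R^m_+$ has largest entry $\gamma$, then

$$
\gamma\le\max\,(d^Tw-MH)\le\gamma+\frac{\kappa^2\gamma^2}{4M}. \tag{5}
$$

The coefficients of $w$ in (S1) are irrational. Every use below has an inverse-polynomial margin, so they can be rounded to rationals.

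## 4 Complexity of sequential games

### 4.1 Exact solutions

We first put the complete problems of [14] in a form suited to Theorem 2.

**Lemma 5.** *Fix $h\ge1$. Given quadratics $p_1,\dots,p_m$, let $\Phi=\max_ip_i$ if $h$ is odd and $\Phi=\min_ip_i$ if $h$ is even. It is $\Sigma_h\mathbb R$-hard to decide whether the value of the $h$-move game*

$$
\min_{x_1\in B}\ \max_{x_2\in B}\cdots\ \Phi(x_1,\dots,x_h)
$$

*is at most zero.*

*Proof.* See Appendix A. ∎

The classification of sequential games now follows.

**Theorem 3.** *Fix a type $\mathbf N$. If $h=0$, then $\mathrm{SEQ}(\mathbf N)$ is in P. If $h\ge1$, it is $\Sigma_h\mathbb R$-complete, and it remains so for zero-sum games.*

*Proof.* *Membership.* The set $\mathcal R_{h+2}$ is described by a short system with auxiliary scalars. Indeed, either it is $X_1\times\dots\times X_k$, or it is $\mathcal R_k$ with $N_k=1$ and Lemma 1 applies. If $h=0$, we append the inequality $f_1\le0$ and use Theorem 1.

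Let $h\ge1$. By (1), membership of a real point $x$ in $\mathcal R_{h+1}$ is decided by two short systems. One checks that $x\in\mathcal R_{h+2}$. The other searches for a strictly better continuation, with $x_1,\dots,x_h$ treated as coefficients.

By Theorem 1, this test takes polynomially many arithmetic operations and comparisons. Both acceptance and rejection by such a computation are expressed by existential formulas constructible in polynomial time [7]. Hence $\mathcal R_{h+1}$ has an existential description and a universal description of polynomial size.

For $h=1$ this proves membership. For $h\ge2$, substitution in (1) gives a $\Pi_1$ formula for $\mathcal R_h$. Each further substitution adds one quantifier block, so $\mathcal R_2$ has a $\Pi_{h-1}$ formula. Its size is polynomial because $k$ is fixed. Thus $\mathrm{SEQ}(\mathbf N)\in\Sigma_h\mathbb R$.

*Hardness.* The first $h$ players play the game of Lemma 5. Balls that are not needed do not appear in the cost.

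If $h$ is even, player $h+1$ minimizes. Apply Theorem 2 to the $p_i$ with $R=h$. If $N_k\ge2$, then $k=h+1$, and we take $f=F$ and give both $y$ and $z$ to the last player. If $N_k=1$, then $k=h+2$, and we take $f=G$ and give $y$ and $z$ to the last two players. In both cases the value after the first $h$ moves is exactly $\Phi$.

If $h$ is odd, player $h+1$ maximizes. Apply Theorem 2 to the $-p_i$ and use $-F$ or $-G$ in the same way. ∎

**Corollary 1.** *Consider the alternating min-max of one quadratic over $k$ balls, with $k$ fixed. Deciding whether its value is at most zero is in P for $k\le2$ and is $\Sigma_{k-2}\mathbb R$-complete for $k\ge3$.*

### 4.2 Approximate solutions

The same level $h$ governs the problem when exact arithmetic and large coefficients play no role.

**Lemma 6.** *Consider a quantified 3-CNF formula with $n$ variables and $h$ alternating blocks, the last existential. One can construct in polynomial time a quadratic $q$ and affine functions $\ell_1,\dots,\ell_m$, with polynomially bounded coefficients, that have the following property. Play $h$ moves over unit balls with payoff $q+\max_i\ell_i$, where existential blocks minimize and universal blocks maximize. Then the value is $0$ if the formula is true, and at least $1/(10n)$ if it is false.*

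*Proof.* See Appendix A. ∎

**Theorem 4.** *Fix a type $\mathbf N$. If $h=0$, then $\mathrm{GAP}(\mathbf N)$ is solvable in polynomial time. If $h\ge1$, it is $\Sigma_h^p$-complete as a promise problem. Hardness holds with $\varepsilon$ inverse polynomial in the dimension.*

*Proof.* The case $h=0$ follows from Theorem 3. Let $h\ge1$.

*Membership.* A normalized $f$ has a Lipschitz constant on the feasible set that depends only on $\mathbf N$. Partial minima and maxima inherit this constant. Restricting the first $h$ moves to feasible grid points with polynomially many bits therefore changes the value by less than $\varepsilon$. After these moves, the remaining game has rational data and a type with $h=0$. Theorem 3, applied to $f$ or $-f$, compares its value with zero in polynomial time. This is a $\Sigma_h^p$ procedure.

*Hardness.* Truth of the formulas in Lemma 6 is $\Sigma_h^p$-complete for odd $h$ and $\Pi_h^p$-complete for even $h$ [18]. Choose a polynomially bounded $C$ such that every $d_i=\ell_i+C$ is nonnegative on the feasible set. Replace $\max_i\ell_i$ by

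$$
\max\,(d^Tw-MH)-C .
$$

With (S1), this adds one maximizing move over two balls. With (S2), it adds a maximizing move and then a minimizing move, each over one ball. The payoff is quadratic in both cases.

By (5), a polynomially bounded $M$ keeps the change in value below $1/(40n)$, including rounding. Now subtract $1/(20n)$ from the payoff. The value is at most $-1/(40n)$ for true formulas and at least $1/(40n)$ for false ones. If $h$ is even, negate the payoff, so that the first player minimizes and false formulas give the yes-instances. Dividing by a polynomial bound normalizes the payoff. ∎

### 4.3 An algorithm for fixed accuracy

We now show that fixed accuracy is tractable for any fixed number of moves. Let $f$ be normalized, and drop its constant term.

Treat each of the $N=\sum_jN_j$ balls as a separate move, which is either minimizing or maximizing. Let $P_1,\dots,P_N$ be the coordinate projections onto the corresponding blocks of $\mathbb R^n$. In this subsection, move $j$ chooses $x_j\in B_j=\{x:P_jx=x,\ \|x\|\le1\}$.

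A *position* of level $j$ is a tuple $\xi=(x_0,x_1,\dots,x_j)$ with $x_0=b_0$ and $x_i\in B_i$ for $i\ge1$. Its *profile of order $L$* is the list of numbers

$$
\langle x_i,Tx_{i'}\rangle\in[-1,1],\qquad 0\le i,i'\le j,
$$

where $T$ ranges over the products of at most $L$ factors from $\{A_0,P_1,\dots,P_N\}$. The length of this list does not depend on $n$. Two positions are *$L$-close* if their profiles of order $L$ differ by at most $1/L$ in every entry.

**Lemma 7.** *For all $N$ and $L$ there is an $L'$, independent of the dimension and of $f$, with the following property. If $\xi$ and $\xi'$ are $L'$-close positions of level $j<N$, then for every $y\in B_{j+1}$ there is $y'\in B_{j+1}$ such that $(\xi,y)$ and $(\xi',y')$ are $L$-close.*

*Proof.* See Appendix A. ∎

Let $V(\xi)$ be the value of the game continued from $\xi$. At level $N$, it is a sum of $N^2+N$ profile entries. Backward induction with Lemma 7 shows that for every $\eta>0$ there is an integer $L=L(N,\eta)\ge(N^2+N)/\eta$ such that, at every level,

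$$
|V(\xi)-V(\xi')|\le\eta\quad\text{whenever $\xi$ and $\xi'$ are $L$-close}. \tag{6}
$$

Divide $[-1,1]$ into closed intervals of length $1/L$. A *cell* of level $j$ assigns one interval to each entry of a profile of order $L$ and level $j$. A cell is *realizable* if it contains the profile of some position. Its *children* are the realizable cells of level $j+1$ that extend it.

**Algorithm 1** (value of a normalized zero-sum game to accuracy $\varepsilon$).

1. Set $\eta=\varepsilon/(N+1)$ and $L=L(N,\eta)$.
2. Find all realizable cells, using Theorem 1.
3. For each realizable cell $\mathcal C$ of level $N$, let $U(\mathcal C)$ be the sum of the left endpoints assigned to the $N^2+N$ entries that make up $f$.
4. For $j=N-1,\dots,0$ and each realizable cell $\mathcal C$ of level $j$, let $U(\mathcal C)$ be the minimum or maximum of $U$ over its children, according to move $j+1$.
5. Return $U(\mathcal C)$ for any realizable cell of level $0$.

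**Theorem 5.** *For every fixed type and fixed $\varepsilon>0$, Algorithm 1 computes the value of a normalized zero-sum game to additive error $\varepsilon$ in polynomial time.*

*Proof.* The number of cells is constant, and realizability of a cell is a short system. Hence the running time is polynomial.

We claim that $|U(\mathcal C)-V(\xi)|\le(N-j+1)\eta$ whenever $\xi$ lies in a cell $\mathcal C$ of level $j$. At level $N$ this follows from the choice of $L$.

Suppose it holds at level $j+1$ and that move $j+1$ minimizes. An optimal move from $\xi$ leads to a child of $\mathcal C$, so $U(\mathcal C)\le V(\xi)+(N-j)\eta$. Conversely, the best child contains a position $(\xi',y')$ with $\xi'$ in $\mathcal C$. By (6),

$$
U(\mathcal C)\ge V(\xi',y')-(N-j)\eta\ge V(\xi')-(N-j)\eta\ge V(\xi)-(N-j+1)\eta .
$$

A maximizing move is symmetric. The case $j=0$ proves the theorem. ∎

**Remark.** Lemma 7 is proved by compactness. The constant $L$ is built into the algorithm, and we obtain no explicit bound on it or on the exponent of the running time.

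## 5 Existence and computation of Nash equilibria

**Theorem 6.** *Fix a type with $k\ge2$ and consider simultaneous play.*

*a) Suppose every $N_j=1$. Then one can decide in polynomial time whether a pure NE exists, and find one if it does. One can also find in polynomial time a mixed NE in which each player uses at most two points. The outputs are algebraic numbers.*

*b) Suppose some $N_j\ge2$. Then deciding whether a pure NE exists is $\exists\mathbb R$-complete.*

*c) Suppose some $N_j\ge2$. Then finding a finitely supported mixed $\varepsilon$-NE is PPAD-hard, even for normalized costs and inverse-polynomial $\varepsilon$.*

*Proof.* a) The conditions (2) for all players form a short system. Theorem 1 settles the pure case.

For the mixed case, replace $f_j$ by $f_j+\theta_j\|x_j\|^2$, which is convex in $x_j$. The modified game has a pure NE $\bar x$ [16]. Its equilibria are described by (2), with $\lambda_j\ge\theta_j$ and with the last equation replaced by

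$$
(\lambda_j-\theta_j)(1-\|\bar x_j\|^2)=0 .
$$

We compute one by Theorem 1.

If $\lambda_j(1-\|\bar x_j\|^2)=0$, then $\bar x_j$ is a best response to $\bar x_{-j}$ in the original game, and player $j$ plays it. Otherwise $\lambda_j=\theta_j>0$ and $\|\bar x_j\|<1$, so $A_j+\lambda_jI$ has a nonzero kernel vector. The line through $\bar x_j$ in that direction meets the unit sphere in two points, and both satisfy (2). Player $j$ randomizes between them with mean $\bar x_j$.

Against these independent strategies, the expected cost of player $j$ differs from $f_j(\cdot,\bar x_{-j})$ by a constant. The strategies therefore form a mixed NE. The extra work is linear algebra over a number field of polynomial degree and one square root per player.

In b) and c) we use two players, the first with one ball and the second with two. Any other players have zero cost, and any other balls do not appear in the costs.

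b) For membership, guess a real point and test each best response by Theorem 1. As in Theorem 3, this gives an existential formula of polynomial size.

By Lemma 5 with $h=1$, it is $\exists\mathbb R$-hard to decide whether some $x\in B$ satisfies $p_1(x)\ge0,\dots,p_l(x)\ge0$. Apply Theorem 2 with $R=1$ to the list

$$
(p_1,\dots,p_l,\,0,\,p_1,\dots,p_l).
$$

Let $s$ be the first coordinate of $y$ and put $s_*=s_{l+1}$. Choose a rational bound $C\ge|F|$ on $B\times B\times B$ and a rational $M>16C$. Player 1 chooses $(x,\sigma)\in B$ and player 2 chooses $(y,z)\in B\times B$, with costs

$$
f_1=\sigma(s-s_*),\qquad f_2=F(x,y,z)-M\sigma(s-s_*).
$$

If $x$ solves the inequalities, take $\sigma=0$ and take $(y,z)$ with $s=s_*$ and $F=0$. By Theorem 2 this is a pure NE.

Conversely, consider a pure NE. If $s\ne s_*$, then $\sigma=-\operatorname{sign}(s-s_*)$ and $f_2\ge-C$. The deviation $y=(\sigma,0,\dots,0)$ gives $f_2\le C-M/8<-C$, a contradiction. Hence $s=s_*$, and Theorem 2 gives $f_2\ge0$.

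Each $p_i$ occurs in the list on both sides of the middle entry. For one of its two indices $i'$ we have $\sigma(s_{i'}-s_*)\ge0$. By choosing $s=s_{i'}$, player 2 can obtain a cost of at most $p_i(x)$. Therefore $p_i(x)\ge0$ for all $i$.

c) Given $D\in[0,1]^{m\times m}$, it is PPAD-hard to find a probability vector $\pi$ with

$$
\max_i(D\pi)_i-\pi^TD\pi\le1/m. \tag{7}
$$

This follows from [10] by the standard symmetrization of bimatrix games, which loses a constant factor in the accuracy. We use an imitation game, in the sense of [13].

Player 2 controls the selector (S1), for which $\|w\|\le3$. Player 1 chooses $x$ in a ball of radius 3. Let $d(x)=Dx+(3m+1)\mathbf 1$, whose entries lie in $[1,7m]$. Set

$$
f_1=\|x-w\|^2,\qquad f_2=MH-d(x)^Tw,\qquad \varepsilon=(30m^2)^{-2},\qquad M=21m^2\kappa^2/\varepsilon^2 .
$$

Take a mixed $\varepsilon$-NE and denote expectations by bars. Player 1 can deviate to $\bar w$, so $\|\bar x-\bar w\|^2\le\varepsilon$. Let $d=d(\bar x)$ and $\gamma=\max_id_i\ge1$. By Lemma 4, player 2 can obtain cost $-\gamma$, so

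$$
M\bar H-d^T\bar w\le-\gamma+\varepsilon .
$$

It follows that $d^T\bar w\ge\gamma-\varepsilon$ and $M\bar H\le d^T\bar w\le21m^2$. Lemma 4 and Jensen's inequality give $\|\bar w\|_1\le1+\varepsilon$.

The positive part of $\bar w$ thus has total mass in $[1-\varepsilon,1+\varepsilon]$, and the negative part has mass at most $2\varepsilon$. Normalize the positive part to a probability vector $\pi$. Then $\|\pi-\bar w\|_1\le3\varepsilon$, and hence

$$
\gamma-d^T\pi\le22m\varepsilon,\qquad \|d-d(\pi)\|_\infty\le\sqrt{m\varepsilon}+3\varepsilon .
$$

The left side of (7) is therefore at most $30m\sqrt\varepsilon=1/m$. Rescaling the ball and normalizing the costs changes $\varepsilon$ by a polynomial factor. ∎

## 6 Conclusions

For every fixed type, the complexity of a sequential quadratic game with separable ball constraints depends on two things: the number of moves, and whether the last player has a single constraint. In zero-sum games, the resulting level $h$ is the same for exact and for inverse-polynomial accuracy, while fixed accuracy is always tractable. In simultaneous games, one constraint per player suffices for polynomial-time algorithms without monotonicity. A second constraint for a single player makes the problems hard.

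Two questions remain. The first is to make Lemma 7 quantitative and so determine how the running time in Theorem 5 must depend on $\varepsilon$ and on the number of moves. The second is whether the tractable cases admit efficient distributed algorithms of the kind sought in [19], since the algorithms here are centralized and algebraic.

## Appendix A Proofs

*Proof of Lemma 2.* Let $D(r)=\prod_{l=1}^{2m}(r+l)$ and $\omega(r)=\prod_{i=1}^m(r-r_i)$. Hermite interpolation gives a polynomial $S(x,r)$, of degree less than $2m$ in $r$, such that

$$
S(x,r)-p_j(x)D(r)=(r-r_j)^2E_j(x,r)\qquad\text{for every }j .
$$

Each $E_j$ is a polynomial of degree at most $2m-2$ in $r$. The coefficients of $S$ and $E_j$ are linear combinations of the $p_i$.

Compute a rational $C$ that bounds the sum of the absolute values of the coefficients of $E_j(x,\cdot)$, for all $j$ and all $\|x\|\le R$. Then $|E_j|\le C(1+r)^{2m-2}$ for $r>0$. Define

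$$
W=\frac{S+C(12m)^{2m-2}\omega^2}{D}.
$$

Property 1 holds because $W-p_j$ has a double zero at $r_j$.

For property 2, let $r_j$ be a node nearest to $r$. For $i\ne j$ we have $|r-r_i|\ge(1+r)/(12m)$. If $r\le5$, this follows from $|r-r_i|\ge1/(2m)$. If $r\ge5$, it follows from $r-2\ge(1+r)/2$. Hence

$$
(W-p_j)D=(r-r_j)^2\Big[E_j+C(12m)^{2m-2}\prod_{i\ne j}(r-r_i)^2\Big]\ge0 .
$$

The numerator of $W$ has degree at most $2m$, and $\varphi_l(r)=l-l^2/(l+r)$. Partial fractions therefore give the stated form. All steps are rational linear algebra of polynomial size. ∎

*Proof of Lemma 4.* Consider (S1) and write $\tau_i=\sqrt{1-s_i^2}\ge\sqrt{15}/8$. Identity (3) gives $g\ge0$, so $H\ge0$. At $s=s_i$, $u=\tau_ie_i$, $t=\hat t$, $v=r_iu$ we have $H=0$ and $w=e_i$.

At any feasible point, $\|v-\rho u\|^2\le3H$ and $\|v-\Lambda u\|^2\le H$. Thus $\|(\Lambda-\rho I)u\|\le3\sqrt H$. Let $r_j$ be a node nearest to $\rho$. The other nodes are at distance at least $1/(2m)$ from $\rho$, so

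$$
\sum_{i\ne j}|u_i|\le6m^{3/2}\sqrt H,\qquad \sum_{i\ne j}|w_i|\le13m^2\sqrt H. \tag{8}
$$

If $|w_j|\le1$, we are done. Otherwise $|u_j|>\tau_j$, so $|\rho-r_j|\le7\sqrt H$ and

$$
|s-s_j|=\frac{3|\rho-r_j|}{4\rho r_j}\le16\sqrt H .
$$

Then $u_j^2\le1-s^2\le\tau_j^2+32\sqrt H$, and $|w_j|\le(1+w_j^2)/2\le1+69\sqrt H$. Together with (8), this proves the bound.

For (S2), $H=2\|\Lambda u\|-2u^T\Lambda u$, which vanishes at $0$ and at each $e_i$. For $u\ne0$, let $r=\|\Lambda u\|\le2$. Then

$$
H=\|(\Lambda-rI)u\|^2/r+r(1-\|u\|^2)\ge0,
$$

so $\|(\Lambda-rI)u\|\le3\sqrt H$. The first estimate in (8) holds with $r_j$ a node nearest to $r$, and $|u_j|\le1$. ∎

*Proof of Lemma 5.* We use Theorem 5 of [14]. Consider sentences with $h$ alternating blocks of $n$ variables, the last block existential. Universal variables range over $[3/4,1]$ and existential variables over $[1/2,2]$. The matrix is a conjunction of equations of the forms $\xi+\xi'=\xi''$, $\xi\xi'=1$ and $\xi=1$. Deciding such sentences is $\Sigma_h\mathbb R$-complete for odd $h$ and $\Pi_h\mathbb R$-complete for even $h$.

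Replace each block $j<h$ by a move $x_j\in B\subset\mathbb R^n$. The $i$th variable $\xi$ of this block, with range $[l,u]$, is read as the point of $[l,u]$ nearest to $2n\,x_{j,i}$. This maps $B$ onto the required box. The value $\xi$ is uniquely determined by

$$
2n\,x_{j,i}=\xi+\mu-\nu,\quad l\le\xi\le u,\quad \mu,\nu\ge0,\quad \mu(u-\xi)=\nu(\xi-l)=0 .
$$

Let the last player choose all the $\xi,\mu,\nu$ and the variables of the last block. Impose the conditions above, the range conditions of the last block, and the original equations. In any solution these variables are bounded by $2n+2$, so after rescaling they form a vector $x_h\in B$. Writing equations as pairs of inequalities, we obtain quadratics $p_i$ such that the sentence is equivalent to

$$
Q_1x_1\in B\ \cdots\ \exists x_h\in B:\ \max_ip_i(x)\le0,
$$

with the original quantifiers. This proves the lemma for odd $h$.

Let $h$ be even, and let $v=\max_{x_1}\min_{x_2}\cdots\min_{x_h}\max_ip_i$. Deciding whether $v>0$ is $\Sigma_h\mathbb R$-hard. We turn this strict inequality into a weak one by repeated squaring.

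The set $\{t:v\le t\}$ is defined by a formula with $h$ quantifier blocks. By effective quantifier elimination [4, Theorem 14.16], its endpoint $v$ is a root of a nonzero integer polynomial whose degree and bit size are at most exponential in a polynomial of the input size. We can therefore compute a polynomially bounded integer $e$ such that $v>0$ implies $v\ge\eta:=2^{-2^e}$.

Let the last player choose $(x_h,t_0,\dots,t_e)$ in the ball of radius 2. Consider the list $(p_i')$ consisting of all the quadratics

$$
p_i-t_e,\qquad \|x_h\|^2-1,\qquad t_0-\tfrac12,\qquad -t_l\ \ (l\le e),\qquad t_{l+1}-t_l^2\ \ (l<e).
$$

When the last three families are negative, $\|t\|<1$, and $t_e$ can take exactly the values in $(0,\eta)$. By continuity in $x_h$, the last player can make every $p_i'$ negative if and only if $\min_{x_h\in B}\max_ip_i<\eta$.

Let $v'$ be the value of the game with payoff $\max_ip_i'$. Then $v'<0$ if and only if $v<\eta$, which holds if and only if $v\le0$. Hence $v>0$ is equivalent to

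$$
-v'=\min_{x_1}\ \max_{x_2}\cdots\max_{(x_h,t)}\ \min_i(-p_i')\le0 .
$$

Rescaling the last ball completes the proof. ∎

*Proof of Lemma 6.* Each Boolean variable $i$ in the first $h-1$ blocks receives a coordinate $\xi_i$ in the corresponding move. The last move is a vector $\zeta\in\mathbb R^n$ with $\|\zeta\|\le n$, which we rescale to the unit ball at the end. Consider the following linear conditions:

- $0\le\zeta_i\le1$ for all $i$.
- In each clause, the literals $\zeta_i$ or $1-\zeta_i$ sum to at least 1.
- $\zeta_i=n\xi_i$ for existential variables outside the last block.
- $\xi_i\le\zeta_i\le1+\xi_i$ for universal variables.

Let $\nu\ge0$ be the largest violation of these conditions, which is a maximum of affine functions. Use the payoff

$$
\Phi=(n^2+n+1)\,\nu+\sum_i\zeta_i(1-\zeta_i).
$$

If $\zeta_i\notin[0,1]$, then $|\zeta_i(1-\zeta_i)|\le(n+1)\nu$. Therefore

$$
\Phi\ge\nu+\sum_i\max\{0,\zeta_i(1-\zeta_i)\}\ge0. \tag{9}
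$$

Suppose the formula is true. The minimizer reads a universal variable as true when $\xi_i\ge0$, and follows a winning strategy with $\xi_i\in\{0,1/n\}$. In the last move it plays the resulting Boolean assignment as $\zeta$. Then $\Phi=0$.

Suppose the formula is false. The maximizer reads an existential variable by rounding $n\xi_i$ to the nearer of 0 and 1, and follows a winning strategy with $\xi_i=\pm1/n$. Assume $\Phi<1/(10n)$. By (9), $\nu<1/(10n)$ and every $\zeta_i$ is within $1/(5n)$ of a Boolean value. The rounded vector then satisfies every clause and agrees with the assignment produced in the first $h-1$ moves. This contradicts the winning strategy. ∎

*Proof of Lemma 7.* The argument combines an ultraproduct with two classical devices of operator theory: comparison of projections and the Wold decomposition.

Suppose the lemma fails for some $N$, $L$ and $j$. For every integer $\nu$ there is then an instance with $\nu$-close positions $\xi_\nu,\xi'_\nu$ and a move $y_\nu$ that has no matching $y'_\nu$.

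Fix a free ultrafilter. Let $\mathcal H$ be the real Hilbert space of bounded sequences of vectors from these instances, modulo the sequences whose norms tend to zero along the ultrafilter. The data induce self-adjoint contractions $A_0,P_1,\dots,P_N$ on $\mathcal H$, tuples $\xi=(x_i)$ and $\xi'=(x_i')$, and a vector $y$. The profiles of $\xi$ and $\xi'$ agree at every order.

Let $\mathcal M$ be the algebra of bounded operators that commute with $A_0,P_1,\dots,P_N$. It is closed under adjoints and strong limits. It contains the projection onto every closed subspace invariant under $A_0,P_1,\dots,P_N$. It also contains the partial isometry in the polar decomposition of each of its elements.

Since the profiles agree, the assignment $Tx_i\mapsto Tx_i'$, for all products $T$, preserves inner products. Extend it linearly to the closed span of the $Tx_i$, and by zero on the orthogonal complement. This gives a partial isometry in $\mathcal M$. By Zorn's lemma, extend it to a maximal partial isometry $S\in\mathcal M$. Then $Sx_i=x_i'$ and $x_i\perp\ker S$.

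Let $\Pi$ and $\Pi'$ be the projections onto $\ker S$ and $\ker S^*$. For every $E\in\mathcal M$ we have $\Pi'E\Pi=0$. Otherwise, the partial isometry of $\Pi'E\Pi$ could be added to $S$, contradicting maximality.

Put $Z_l=(S^*)^l\ker S$ for $l\ge0$. Taking $E=(S^*)^l$ shows that $Z_l\perp\ker S^*$. Hence $S^*$ maps $Z_l$ isometrically onto $Z_{l+1}$, with inverse $S$. The spaces $Z_l$ are mutually orthogonal, because for $a,a'\in\ker S$ and $l<l'$,

$$
\langle(S^*)^la,(S^*)^{l'}a'\rangle=\langle S^{l'-l}a,a'\rangle=0 .
$$

The space $Z=\bigoplus_lZ_l$ is invariant under $S$ and $S^*$ and contains $\ker S$. Therefore $S$ maps $Z^\perp$ isometrically into itself.

For an integer $J\ge1$, define

$$
S_J=\begin{cases}S&\text{on }Z^\perp\oplus Z_1\oplus\dots\oplus Z_J,\\ (S^*)^J&\text{on }Z_0,\\ I&\text{on }\bigoplus_{l>J}Z_l .\end{cases}
$$

This operator is an isometry of $\mathcal H$ and belongs to $\mathcal M$. Since $x_i\perp Z_0$, the norm $\|S_Jx_i-x_i'\|$ is at most twice the norm of the component of $x_i$ in $\bigoplus_{l>J}Z_l$. It tends to zero as $J\to\infty$.

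The tuple $(S_J\xi,S_Jy)$ has exactly the same profiles as $(\xi,y)$. Take $J$ large and set $y'=S_Jy$. Then the profiles of order $L$ of $(\xi',y')$ and $(\xi,y)$ differ by less than $1/L$ in every entry.

Finally, $P_{j+1}y'=y'$ and $\|y'\|\le1$, so $y'$ is represented by a sequence of feasible moves $y'_\nu$. For all $\nu$ in some set of the ultrafilter, $(\xi_\nu,y_\nu)$ and $(\xi'_\nu,y'_\nu)$ are $L$-close. This is a contradiction. ∎
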